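\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\mathbf x}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SiLU}{SiLU}

\title{Kolmogorov--Arnold Networks:\\ The Sharp Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spline Kolmogorov--Arnold networks (KANs) are known to need at least of order
$\epsilon^{-d/(4n)}$ coefficients to approximate the unit ball of
$C^n([0,1]^d)$ within $\epsilon$. We determine the true cost in $\epsilon$ and
$d$ simultaneously. For every $d$ and every $\epsilon<1$, it is
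$d^{d/4}\epsilon^{-d/(2n)}$ when $n\ge2$ and $(d/\epsilon)^{d/2}$ when $n=1$,
up to a factor $C^{\pm d}$ in which $C$ depends only on $n$ and the spline
degree. The curse of dimensionality is therefore superexponential at every
nontrivial accuracy. We also find the optimal cost for each prescribed grid
size, and for depth budgets ranging from constant to logarithmic. The upper
bounds rest on a sampling formula that is stable uniformly in $d$. This formula
also settles the odd-smoothness case left open by Krieg in uniform recovery
from function values. Finally, we show that the superexponential curse persists
when the edges carry the SiLU base branch used in practice.
\end{abstract}

\section{Introduction}

A Kolmogorov--Arnold network (KAN) places a trainable univariate spline on each
edge and only adds at the nodes \citep{liu}. If the target is itself built from
sums and smooth univariate functions, grid refinement gives an approximation
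exponent that does not involve the input dimension $d$. This has been read as
an escape from the curse of dimensionality (CoD).

\citet[Theorem~1]{ni} showed that there is no such escape on the unit ball
$F_{d,n}$ of $C^n([0,1]^d)$. For $\epsilon$ below a threshold $\epsilon_0(n)$,
a spline-KAN of any depth needs at least a constant times
$(\epsilon_0/\epsilon)^{d/(4n)}$ coefficients to reach accuracy $\epsilon$.
This does not identify the actual cost. The exponent is half of that in the
known upper bound \citep{wang}, the constant in that upper bound has an
unspecified dependence on $d$, and no growth in $d$ follows for
$\epsilon\ge\epsilon_0$.

We show that the cost is governed by the single quantity
\begin{equation}\label{eq:N}
N=N(d,n,\epsilon):=\bigl(d^{\gamma}\epsilon^{-1/n}\bigr)^d,
\qquad
\gamma:=\begin{cases}1,&n=1,\\ 1/2,&n\ge2.\end{cases}
\end{equation}
For all $d\ge1$ and $0<\epsilon<1$, \emph{the least number of spline
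coefficients lies between $c^d\sqrt N$ and $C^d\sqrt N$}, where $c$ and $C$
depend only on $n$ and the spline degree $k$ (Theorem~\ref{thm:main}). The
range of $\epsilon$ cannot be enlarged, since the zero function has error one.
Table~\ref{tab} compares the lower bounds.

\begin{table}[ht]
\centering\small
\caption{Lower bounds on the number of spline coefficients. Constants, and
factors $c^d$ in our bounds, are omitted. In the rows with restricted depth,
$d$ is fixed, $\epsilon\to0$, $t=\ln(1/\epsilon)$, and $c_1$ is a large
constant.}\label{tab}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Setting & \citet{ni} & This paper & Attained\\
\midrule
Any depth & $(\epsilon_0/\epsilon)^{d/(4n)}$
 & $d^{\gamma d/2}\epsilon^{-d/(2n)}$ & yes\\
Depth $\le c_1t^p$, with $p\le1$ or $k=1$ & $\epsilon^{-d/(2n)}t^{-p-1/2}$
 & $\epsilon^{-d/n}t^{-p-1}$ & yes\\
Depth $\le c_1t^p$, with $p>1$ and $k\ge2$ & $\epsilon^{-d/(2n)}t^{-p-1/2}$
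 & $\epsilon^{-d/n}t^{-2p}$ & within $t^{p-1}$\\
Any depth, with SiLU branches & not covered
 & $d^{\gamma d/4}\epsilon^{-d/(4n)}$ & open\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds combine two known methods. We count sign patterns on the KAN
itself, which avoids the quadratic loss of passing to a dense multilayer
perceptron (MLP). We also place bumps on a packing by balls, which has far more
points than a cubic grid.

Most of the work is in the matching upper bound. For $n\ge2$, we must
reconstruct $f$ from a grid of mesh about $\epsilon^{1/n}/\sqrt d$, whereas the
usual Taylor estimate asks for mesh $\epsilon^{1/n}/d$. Tensor products of
high-order interpolation operators do not help directly, because their norms
grow exponentially in $d$. We use a two-scale univariate operator of order $n$
whose norm is $1+O(1/d)$, so that its $d$-fold tensor power stays bounded. A
KAN then evaluates the resulting formula by bit extraction.

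In summary, the paper gives (i) matching bounds on the size of spline-KANs in
both dimension and accuracy, with the effect of grid size and depth; (ii) a
dimension-stable sampling formula, which determines the complexity of uniform
recovery on $F_{d,n}$ for odd $n\ge3$; and (iii) lower bounds for KANs with
SiLU base branches.

\section{Related Work}

\subsection{Upper bounds for KANs and MLPs}

Bit extraction \citep{bmm,bhlm} allows very deep ReLU networks with $P$
parameters to attain error $O(P^{-2n/d})$ in fixed dimension
\citep{yar18,yz,siegel}. \citet[Corollary~3.4]{wang} carry this rate over to
KANs with a fixed grid, and \citet{kratsios} study residual KANs in Besov
norms.

Rates in both width $w$ and depth $L$ are due to \citet{lu} and \citet{shen}.
The strongest result we know is that of \citet{nagler}, who attains
$(w^2L^2\ln w)^{-n/d}$ with ReLU networks, bounded weights, and constants
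polynomial in $d$. We use two devices that appear in his construction: storing
quantized higher-order differences, and joining the rows of a grid smoothly
into one sequence. A polynomial factor in the error amounts to a factor
$d^{O(d)}$ in the size. Our theorem identifies the exponent in that factor and
accounts for the grid size, which has no counterpart in an MLP.

\subsection{Lower bounds from VC dimension}

\citet{yar17} derived approximation lower bounds from upper bounds on the
Vapnik--Chervonenkis (VC) dimension. \citet{hu} apply this method to two-layer
KANs. \citet{ni} reach arbitrary depth by rewriting a KAN as a dense
$\mathrm{ReLU}^k$-MLP. Our VC estimates adapt the counting arguments of
\citet{gj} and \citet{bmm} to spline edges. For fixed $d$, these arguments
alone improve the exponent $d/(4n)$ to $d/(2n)$, and we claim no new technique
for that step. For networks containing exponentials we use the bound of
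\citet{km}.

\subsection{Dimension dependence in sampling recovery}

\citet{krieg} studies how many function values are needed to recover every
$f\in F_{d,n}$ uniformly. For small $\epsilon$, the answer is $N$ up to
$C^{\pm d}$ when $n$ is even, and also when $n=1$, a case that goes back to
\citet{sukharev}. For odd $n\ge3$, his lower bound is $c^dN$ and his upper
bound is $(Cd^{(n+1)/(2n)}\epsilon^{-1/n})^d$. We borrow his radial bumps and
volume estimate. His upper bounds are obtained by estimating functions that
vanish at the sample points. We need an explicit local formula, and the one in
Section~\ref{sec:sampling} works for both parities.

\section{Preliminaries}

We use the target class and the model of \citet{ni}. For integers $d,n\ge1$,
\[
F_{d,n}:=\bigl\{f\in C^n([0,1]^d):\ \|D^{\boldsymbol\alpha}f\|_\infty\le1
\text{ whenever }|\boldsymbol\alpha|\le n\bigr\}.
\]
Constants never depend on $d$ or $\epsilon$ unless we say that $d$ is fixed.
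Subscripts, as in $O_n(\cdot)$, list what they may depend on. We write
$x_+:=\max\{x,0\}$ and $\sigma_k(x):=x_+^k$.

\subsection{Spline-KANs}

Let $k,G\ge1$ and $H:=G+k$. A \emph{$(k,G)$-spline edge} is a linear
combination of the $H$ B-splines of degree $k$ on knots
$\tau_1<\dots<\tau_{G+2k+1}$. Equivalently, it is a $C^{k-1}$ function on $\R$
that vanishes outside $[\tau_1,\tau_{G+2k+1}]$ and is a polynomial of degree at
most $k$ between consecutive knots \citep{deboor}.

\begin{definition}[Standard spline-KAN]
An \emph{architecture} consists of $k$, $G$ and a shape $[d_0,\dots,d_L]$ with
$d_0=d$ and $d_L=1$. Its networks map $x^{(0)}=\x$ to $x^{(L)}$ through
\begin{equation}\label{eq:layer}
x^{(\ell+1)}_j=\sum_{i=1}^{d_\ell}\phi^{(\ell)}_{j,i}\bigl(x^{(\ell)}_i\bigr),
\qquad 1\le j\le d_{\ell+1},
\end{equation}
where the $\phi^{(\ell)}_{j,i}$ are $(k,G)$-spline edges. It has depth $L$,
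width $w:=\max_\ell d_\ell$, $E:=\sum_\ell d_\ell d_{\ell+1}$ edges and $P:=HE$
spline coefficients. It is \emph{$\epsilon$-accurate} if each $f\in F_{d,n}$ is
within uniform distance $\epsilon$ of one of its networks.
\end{definition}

\paragraph{Knots.}
Different edges may have different knots. Our lower bounds allow the knots to
depend on $f$. In our upper bounds the knots are fixed in advance, and only the
$P$ coefficients depend on $f$.

\paragraph{VC dimension.}
A class of real functions $\Psi$ \emph{shatters} a finite set if the indicators
of $\{\Psi>0\}$ produce every labeling of that set. Its VC dimension is the
largest size of a shattered set.

\subsection{Edges and truncated powers}

\begin{lemma}[Truncated-power form]\label{lem:edge}
Each $(k,G)$-spline edge is a linear combination of the $G+2k+1\le2H$ functions
$\sigma_k(x-\tau_j)$. Conversely, fix $R\in\R$ and at most $H$ shifts. There is
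a knot sequence such that every combination of the corresponding shifts of
$\sigma_k$ agrees on $(-\infty,R]$ with a $(k,G)$-spline edge on those knots.
\end{lemma}

\begin{proof}
Only the $k$-th derivative of an edge can jump at a knot, which gives the first
claim. For the second, pad the shifts to exactly $H$ distinct values, and
append $k+1$ knots larger than these values and than $R$. The polynomials
$(x-\tau)^k$ at the new knots span all polynomials of degree at most $k$. Their
truncated powers can therefore cancel the given function beyond the last knot.
\end{proof}

\section{Sharp Worst-Case CoD of Spline-KANs}

The lower bound compares a large shattered set (Lemma~\ref{lem:shatter}) with
the VC dimension of a KAN (Lemma~\ref{lem:vc}). The upper bound reduces $f$ to
its values on a grid (Lemma~\ref{lem:sampling}) and stores those values in a
network (Lemma~\ref{lem:net}). Theorem~\ref{thm:main} combines the four steps.

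\subsection{A superexponential shattered set}

\begin{lemma}[Sign interpolation]\label{lem:shatter}
There is $c=c(n)>0$ with the following property. For all $d\ge1$ and
$0<\epsilon<1$, there are at least $c^dN$ points $\x_i\in[0,1]^d$ such that,
for any signs $\varsigma_i\in\{\pm1\}$, some $f\in F_{d,n}$ satisfies
\[
\varsigma_if(\x_i)\ge\epsilon+\tfrac12\min\{\epsilon,1-\epsilon\}
\qquad\text{for all }i.
\]
In particular, every class that approximates $F_{d,n}$ within $\epsilon$ has VC
dimension at least $c^dN$.
\end{lemma}

\noindent The proof, in Appendix~\ref{app:shatter}, uses bumps on Euclidean
balls for $n\ge2$ and on $\ell_1$-balls for $n=1$.

\subsection{VC dimension of a KAN}

We include a piecewise-polynomial base branch, for use in
Section~\ref{sec:silu}.

\begin{lemma}[Direct VC bounds]\label{lem:vc}
Let $J\ge2H$ and $\kappa\ge k$ be integers. Fix a right-continuous piecewise
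polynomial $\psi$ with at most $J$ breakpoints and degree at most $\kappa$.
Allow each edge of an architecture to be any function $\alpha\psi+\phi$, where
$\alpha\in\R$ and $\phi$ is a $(k,G)$-spline edge with arbitrary knots. The
resulting class has VC dimension at most an absolute constant times
\[
\min\bigl\{PE\ln(J\kappa),\ PL\bigl(\ln(PJ)+L\ln\kappa\bigr)\bigr\}.
\]
\end{lemma}

\noindent See Appendix~\ref{app:vc} for the proof.

\subsection{A dimension-stable sampling formula}\label{sec:sampling}

Given an integer $T\ge1$, we use a coarse mesh $1/T$ and a fine mesh $1/m$,
where
\begin{equation}\label{eq:m}
m:=qT,\qquad
q:=\begin{cases}d,&n=1,\\ (n-1)\lceil\sqrt d\,\rceil,&n\ge2.\end{cases}
\end{equation}

\begin{lemma}[Stable sampling]\label{lem:sampling}
There is $A=A(n)>0$ such that, for all $d$ and $T$, there are weights
$\mu_\nu:[0,1]\to\R$ and indices $j_\nu:[0,1]\to\{0,\dots,m\}$,
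$1\le\nu\le n+2$, with $\sum_\nu|\mu_\nu(x)|\le1+A/d$ and
\begin{equation}\label{eq:sampling}
\Biggl|f(\x)-\sum_{\nu_1,\dots,\nu_d}
f\Bigl(\frac{j_{\nu_1}(x_1)}m,\dots,\frac{j_{\nu_d}(x_d)}m\Bigr)
\prod_{i=1}^d\mu_{\nu_i}(x_i)\Biggr|\le e^AT^{-n}
\end{equation}
for all $f\in F_{d,n}$ and $\x\in[0,1]^d$.
\end{lemma}

\noindent\emph{Proof sketch.}
Let $I$ be linear interpolation on the fine mesh, and let $\Pi$ be
interpolation of degree $n-1$ on the coarse mesh. For $n\ge2$ we use
$I+\Pi-I\Pi$, a Boolean sum in the sense of \citet{gordon}. The operator $I$
has norm one. The correction $\Pi-I\Pi$ has norm $O_n(q^{-2})$, because a coarse
polynomial is nearly linear on a fine cell. The univariate error is at most
$q^{-2}T^{-n}$. Since $q^2\ge d$, both bounds survive a $d$-fold tensor
product. Appendix~\ref{app:sampling} has the full proof.

\begin{remark}[Uniform recovery for odd smoothness]
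With $T=\lceil(e^A/\epsilon)^{1/n}\rceil$, formula~\eqref{eq:sampling} recovers
every $f\in F_{d,n}$ within $\epsilon$ from $(m+1)^d\le C(n)^dN$ function
values. This matches the lower bound of \citet[Theorem~2]{krieg} for all odd
$n\ge3$.
\end{remark}

\subsection{Storing the samples in a network}

A \emph{net} is a network of the form~\eqref{eq:layer}, with any number of
inputs and outputs, whose edges are continuous piecewise-linear functions on
$\R$. In the next lemma, $u$, $\lambda$ and $g$ are units of width, depth and
grid size.

\begin{lemma}[Piecewise-linear realization]\label{lem:net}
There is an integer $C_1=C_1(n)\ge1$ with the following property. Let $u\ge1$
and $g\ge2$ be powers of two, let $\lambda,T\ge1$ be integers, and suppose that
\[
K:=\lambda^2u^2g\log_2(ug)\ge3(m+1)^d,
\]
with $m$ as in~\eqref{eq:m}. Then each $f\in F_{d,n}$ is within
$C_1T^{-n}+C_1^dK^{-n}$ of a sum of at most $C_1^d$ nets. Each net has width at
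most $C_1du$, depth at most $C_1\lambda$, and at most $C_1g$ breakpoints per
edge. The shapes and breakpoints do not depend on $f$, and only finitely many
nets occur as $f$ varies.
\end{lemma}

\noindent\emph{Proof sketch.}
After rounding, the grid values form a sequence with bounded $n$-th
differences, so they cost $O_n(1)$ bits each. A net of the stated size holds
$\lambda u^2g$ numbers and can read $\lambda\log_2(ug)$ bits from any one of
them. It can therefore retrieve any grid value. Formula~\eqref{eq:sampling}
needs only $(n+2)^d$ such values at a given point. The full construction is in
Appendix~\ref{app:net}.

\subsection{The optimal size of a spline-KAN}

\begin{theorem}[Sharp CoD for standard spline-KANs]\label{thm:main}
For all $n,k\ge1$ there are $c,C>0$ such that the following statements hold for
every $d\ge1$ and $0<\epsilon<1$, with $N$ as in~\eqref{eq:N}.
\begin{enumerate}
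\item[(a)] Every $\epsilon$-accurate architecture satisfies
\[
P^2\,\frac{\ln H}{H}\ge c^dN
\qquad\text{and}\qquad
PL\,(\ln P+L\ln k)\ge c^dN.
\]
\item[(b)] Let $G\ge1$, $L\ge C$, $w\ge Cd$ and $Lw\ge C^d$. The depth-$L$
architecture of shape $[d,w,\dots,w,1]$ is $\epsilon$-accurate, with knots
independent of the target, whenever
\[
L^2w^2H\ln(wH)\ge C^dN.
\]
\item[(c)] For each $G\ge1$, the least $P$ among $\epsilon$-accurate
architectures with grid size $G$ lies between $c^d$ and $C^d$ times
$H+\sqrt{NH/\ln H}$. The least $P$ among all $\epsilon$-accurate architectures,
denoted $P^*$, satisfies
\[
c^d\,d^{\gamma d/2}\epsilon^{-d/(2n)}\le P^*\le
C^d\,d^{\gamma d/2}\epsilon^{-d/(2n)}.
\]
\item[(d)] If $C\le L\le N^{1/3}$, the least $P$ among $\epsilon$-accurate
architectures of depth at most $L$, denoted $P^*_L$, satisfies
\[
\frac{c^dN}{L(\ln N+L\ln k)}\le P^*_L\le\frac{C^dN}{L\ln N}.
\]
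These bounds match when $k=1$ or $L=O(\ln N)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.}
Part~(a) follows from Lemmas~\ref{lem:shatter} and~\ref{lem:vc}. For part~(b),
we fit the nets of Lemma~\ref{lem:net} into the given shape and round their
corners with splines of degree $k$. Parts~(c) and~(d) follow by choosing a deep
network and a fine grid, respectively. Appendix~\ref{app:main} gives the full
proof.

\medskip
The factors $c^d$ and $C^d$ become constants when part~(c) is solved for the
error. For any budget $P\ge(k+1)d$, the best worst-case error on $F_{d,n}$ is
of order
\[
\min\bigl\{1,\ d^{\max\{1,\,n/2\}}\,P^{-2n/d}\bigr\},
\]
with upper and lower constants that depend only on $n$ and $k$. Part~(d) also
covers the usual practice of refining grids at a fixed depth. There the cost
is $N/\ln N$ up to $C^{\pm d}$, nearly the square of the unrestricted optimum.

\section{Beyond the Spline-Only Model}

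\subsection{SiLU base branches}\label{sec:silu}

The edges implemented by \citet{liu} have the form $\alpha\SiLU(x)+\phi(x)$,
where $\SiLU(x)=x/(1+e^{-x})$, $\alpha$ is trainable and $\phi$ is a spline
edge. We keep $P$ for the number of spline coefficients. Counting the weights
$\alpha$ would change it by less than a factor of two.

\begin{theorem}[CoD with base branches]\label{thm:silu}
For all $n,k,a\ge1$ there is $c>0$ such that, for all $d\ge1$ and
$0<\epsilon<1$, every $\epsilon$-accurate architecture with SiLU base branches
has the following properties.
\begin{enumerate}
\item[(a)] With no restriction on the parameters, $P\ge c^dN^{1/4}$.
\item[(b)] Suppose that $\epsilon\le1/2$, and that the approximants can be
chosen with every $|\alpha|$ and the Lipschitz constant of every spline at most
$\exp(N^a)$. Then
\[
P\ge c^d\max\Biggl\{\sqrt{\frac N{\ln(2N)}},\ \frac N{L^2\ln(2N)}\Biggr\}.
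\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:silu}. By part~(b), base branches
improve on $P^*$ by at most a factor $C^d\sqrt{\ln(2N)}$, even when
exponentially large weights are allowed.

\subsection{Comparison with MLPs}

Dense $\mathrm{ReLU}^k$-MLPs have the same optimal size $\sqrt N$, up to
$C^{\pm d}$. An MLP with $W$ parameters has VC dimension $O_k(W^2)$
\citep[Theorem~8.7]{ab}, so Lemma~\ref{lem:shatter} gives the lower bound. For
the upper bound, take the KAN in the proof of Theorem~\ref{thm:main}(c) with
$G=1$. It has width $w=\lceil C^d\rceil$ and depth $L=O_{n,k}(\sqrt N)$. By
\citet[Theorem~3.3]{wang}, an MLP of width $(G+2k+1)w^2$ and depth at most $2L$
represents it exactly.

\section{Conclusion}

The worst-case size of a standard spline-KAN on $F_{d,n}$ is
$d^{\gamma d/2}\epsilon^{-d/(2n)}$, up to a factor exponential in $d$. This is
superexponential for every $\epsilon<1$ and agrees with the optimal size of an
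MLP. Neither finer grids nor SiLU base branches remove the superexponential
growth.

\textbf{Limitations.}
We do not determine the best bases $c$ and $C$. For $k\ge2$, the bounds in
Theorem~\ref{thm:main}(d) differ by a factor of order $1+L/\ln N$. This
reflects the gap in the known VC bounds for piecewise-polynomial networks
\citep{bhlm}. With SiLU branches and unrestricted parameters, we only place the
optimal size between $c^dN^{1/4}$ and $C^dN^{1/2}$. Our constructions use
nonuniform knots and coefficients of very high precision, and they say nothing
about what training will find.

\appendix

\section{Proofs of the Lower-Bound Lemmas}

\subsection{Proof of the sign-interpolation lemma}\label{app:shatter}

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
Put $a:=\min\{1,2\epsilon\}=\epsilon+\min\{\epsilon,1-\epsilon\}$. Given a norm
and a radius $r$, take a maximal set of points $\x_i\in[0,1]^d$ with pairwise
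distances greater than $2r$. The closed balls of radius $r$ around these points
are disjoint, and those of radius $2r$ cover the cube. If $v$ is the volume of
the unit ball, there are thus at least $(2r)^{-d}/v$ points.

For $n=1$, use the $\ell_1$-norm and $r=a$. Since $v=2^d/d!\le(2e/d)^d$, there
are at least $(d/(8e\epsilon))^d$ points. The function
$\sum_i\varsigma_i(a-\|\x-\x_i\|_1)_+$ is Lipschitz on $\R^d$ and equals
$\varsigma_ia$ at $\x_i$. It is bounded by one, and so are its partial
derivatives almost everywhere. Convolution with a sufficiently narrow smooth
probability density gives the required $f$.

For $n\ge2$, fix a smooth $\zeta:\R\to[0,1]$ with $\zeta(0)=1$ and $\zeta=0$ on
$[1,\infty)$. A partial derivative of $\zeta(\|\x\|_2^2)$ of order at most $n$
is a sum of $O_n(1)$ terms $\zeta^{(j)}(\|\x\|_2^2)\x^{\boldsymbol\beta}$, with
$j\le n$ and coefficients $O_n(1)$. Since $|\x^{\boldsymbol\beta}|\le1$ on the
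support, all these derivatives are bounded by some $M=M(n)\ge1$. Use the
Euclidean norm and $r=Ma^{1/n}$, and set
\[
f(\x):=a\sum_i\varsigma_i\,\zeta\bigl(\|\x-\x_i\|_2^2/r^2\bigr).
\]
Then $f(\x_i)=\varsigma_ia$ and $|f|\le1$. Derivatives of order $1\le j\le n$
are bounded by $aMr^{-j}=a^{1-j/n}M^{1-j}\le1$, so $f\in F_{d,n}$. Finally,
$v\le(2\pi e/d)^{d/2}$, so the number of points is at least
\[
\biggl(\frac{\sqrt d}{2\sqrt{2\pi e}\,M(2\epsilon)^{1/n}}\biggr)^d.
\]

In both cases, any function within $\epsilon$ of $f$ has sign $\varsigma_i$ at
$\x_i$. This proves the last assertion.
\end{proof}

\subsection{Proof of the VC bounds}\label{app:vc}

We use the following form of the bound of \citet{warren}, given by
\citet[Corollary~2.1]{gj}. If $s\ge W$ and $\Delta\ge1$, then at most $s$
polynomials of degree at most $\Delta$ in $W$ real variables realize at most
$(8e\Delta s/W)^W$ patterns of signs in $\{-,0,+\}$. We also use the
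implication
\begin{equation}\label{eq:elementary}
2^x\le Mx\ \text{ and }\ x>0\quad\Longrightarrow\quad x\le2\log_2(2M),
\end{equation}
which follows from $x\le2\cdot2^{x/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
By Lemma~\ref{lem:edge}, each edge is
$\alpha\psi(x)+\sum_j\beta_j\sigma_k(x-\tau_j)$ with at most $2H$ increasing
knots. Treat all $\alpha,\beta_j,\tau_j$ as variables, and add dummy variables
so that their number is $W:=5P$.

For a given input, the \emph{state} of an edge records which knot interval and
which piece of $\psi$ contain its argument. There are at most $(J+1)^2$ states
per edge. Once the states in the first $\ell$ layers are fixed, each
$x^{(\ell)}_i$ is a polynomial in the variables, of degree at most
$1+\kappa+\dots+\kappa^\ell\le\Delta:=(L+1)\kappa^L$. The states in the next
layer are then determined by the signs of at most $2EJ$ polynomials of degree
at most $\Delta$. Each is a node value minus a knot or a breakpoint.

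Suppose that $V$ points are shattered. We may assume $V\ge W$. For each point
and each assignment of states to all edges, list the at most $2EJ$ comparison
polynomials and the output polynomial. The signs of the listed polynomials
determine the true states, layer by layer, and hence the labels. Therefore
\[
2^V\le\bigl(24e\Delta EJ(J+1)^{2E}\,V/W\bigr)^W.
\]
Apply~\eqref{eq:elementary} with $x=V/W$. Since $L\le E$, this gives
$V=O(PE\ln(J\kappa))$.

For the second bound, partition the parameter space one layer at a time. On a
cell where the earlier states are constant for all $V$ points, the next states
are determined by the signs of at most $2EJV$ polynomials. One further round
determines the labels. Hence
\[
2^V\le(16e\Delta EJ\,V/W)^{W(L+1)}.
\]
Apply~\eqref{eq:elementary} with $x=V/(W(L+1))$. Since $L\le E\le P$, this
gives $V=O(PL(\ln(PJ)+L\ln\kappa))$.
\end{proof}

\section{Proofs of the Upper-Bound Lemmas}

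\subsection{Proof of the sampling formula}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
For $x\in[0,1]$, define
\begin{equation}\label{eq:local}
i:=\min\{\lfloor mx\rfloor,m-1\},\qquad s:=mx-i,\qquad
i':=\lfloor i/q\rfloor,\qquad \xi:=i/q-i'.
\end{equation}
Thus $x$ lies in the fine cell $[i/m,(i+1)/m]$, which lies in the coarse cell
$[i'/T,(i'+1)/T]$. Set
\[
(\mu_{n+1},j_{n+1}):=(1-s,\,i),\qquad(\mu_{n+2},j_{n+2}):=(s,\,i+1).
\]
If $n=1$, set $(\mu_1,j_1):=(0,0)$. If $n\ge2$, let $\ell_1,\dots,\ell_n$ be
the Lagrange polynomials for the nodes $(\nu-1)/(n-1)$ in $[0,1]$. For
$1\le\nu\le n$, set
\begin{equation}\label{eq:weights}
\mu_\nu:=\ell_\nu\Bigl(\xi+\frac sq\Bigr)-(1-s)\ell_\nu(\xi)
-s\,\ell_\nu\Bigl(\xi+\frac1q\Bigr),
\qquad
j_\nu:=qi'+\frac{q(\nu-1)}{n-1}.
\end{equation}
These indices are integers because $n-1$ divides $q$.

Linear interpolation of a $C^2$ function $h$ on an interval of length $\delta$
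has error at most $\delta^2\|h''\|_\infty/8$. Hence
$|\mu_\nu|\le\|\ell_\nu''\|_\infty/(8q^2)$ for $\nu\le n$. Since $q^2\ge d$, we
obtain $\sum_\nu|\mu_\nu|\le1+A/d$ with $A=A(n)$.

We next show that
\begin{equation}\label{eq:univariate}
\Bigl|h(x)-\sum_\nu\mu_\nu h(j_\nu/m)\Bigr|\le\frac{T^{-n}}d
\qquad\text{for all }h\in F_{1,n}.
\end{equation}
For $n=1$, the left side is at most $1/m=1/(dT)$. For $n\ge2$, let $\pi$ be the
polynomial of degree at most $n-1$ that interpolates $h$ at
$j_1/m,\dots,j_n/m$. Let $I$ denote linear interpolation on the fine cell. The
sum in~\eqref{eq:univariate} is $(Ih+\pi-I\pi)(x)$, so the error is $(r-Ir)(x)$
with $r:=h-\pi$. By Rolle's theorem, each of $r,r',\dots,r^{(n-1)}$ has a zero
in the coarse cell. Starting from $|r^{(n)}|\le1$ and integrating $n-2$ times
gives $|r''|\le T^{2-n}$ on that cell. The error is therefore at most
$T^{2-n}/(8m^2)=T^{-n}/(8q^2)$, which proves~\eqref{eq:univariate}.

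Now apply the univariate formula to the coordinates of $f$ one at a time. Every
restriction of $f$ to an axis-parallel line belongs to $F_{1,n}$. After $t$
coordinates have been treated, the absolute values of the weights sum to at
most $(1+A/d)^t\le e^A$. Each of the $d$ steps thus adds an error of at most
$e^AT^{-n}/d$.
\end{proof}

\subsection{Proof of the piecewise-linear realization}\label{app:net}

Fix $u,g,\lambda$ as in Lemma~\ref{lem:net}, and put
\[
b:=ug,\qquad B:=\lambda\log_2b,\qquad Q:=2^B=b^\lambda.
\]
Then $B\le\lambda u^2g\le\lambda b^2\le Q^2$ and $K=\lambda u^2gB\le Q^3$.
Since $Q\ge2$, any constant depending on $n$ is at most $Q^{O_n(1)}$.

A \emph{module} is a net of width $O_n(u)$ and depth $O_n(\lambda)$, with
$O_n(g)$ breakpoints per edge. Affine maps, absolute values and clipping each
take one layer, and identity edges carry values forward. Hence $O_n(1)$
modules, in series or in parallel, form a module.

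A continuous piecewise-linear function with $O(b)$ breakpoints is a sum of $u$
such functions with $O(g)$ breakpoints each. It is therefore computed by two
layers of width $u$. We call this a \emph{basic step}. A module can perform
$O_n(\lambda)$ basic steps in succession.

The next lemma adapts bit extraction \citep{bmm,bhlm} and sawtooth
multiplication \citep{yar17,lu} to this setting.

\begin{lemma}[Arithmetic and tables]\label{lem:arith}
Let $a=O_n(1)$ be a positive integer. Each of the following tasks is performed
by a module.
\begin{enumerate}
\item[(i)] Fix $0<\eta<1$. For $0\le y<Q^a$ with
$y-\lfloor y\rfloor\le1-\eta$, compute a prescribed linear combination of the
binary digits of $\lfloor y\rfloor$. This includes $\lfloor y\rfloor$ itself,
and division with remainder of an integer in $[0,Q^a)$ by a fixed positive
integer.
\item[(ii)] For $0\le y\le Q^a$, compute $\dist(y,\Z)$.
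\item[(iii)] For $|x|,|y|\le Q^a$, compute $xy$ within $Q^{-a}$. A second
module computes $xy$ exactly for integers in this range.
\item[(iv)] Fix $R>0$ and a table of at most $\lambda u^2g$ numbers in
$[-R,R]$. Given an integer index, return the corresponding entry. The shape and
breakpoints do not depend on the entries.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $y<b^{t+1}$. Its leading base-$b$ digit $j$ is characterized
by $y\in[jb^t,(j+1)b^t-\eta]$. These $b$ intervals are disjoint and closed, so
a basic step computes any prescribed function of $j$. Use one basic step to
subtract $jb^t$ from $y$, which preserves the fractional part. Use another to
add the contribution of the binary digits of $j$ to a running sum. Repeat for
$t=a\lambda-1,\dots,0$. To divide an integer $y$ by $p$, take the floor of
$y/p$ with $\eta=1/(2p)$.

(ii) On $[0,1]$, the map $Z(x):=\dist(bx,\Z)$ is a basic step. Its $t$-th
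iterate is $Z^t(x)=\dist(b^tx,\Z)$ for $t\ge1$. Use $Z^{a\lambda}(y/Q^a)$.

(iii) Let $p(x):=x(1-x)$, and let $\bar p$ be its piecewise-linear interpolant
at the multiples of $1/b$. On $[0,1]$ we have $p=\bar p+b^{-2}p\circ Z$, and
therefore
\[
\Bigl|p-\sum_{t=0}^{3a\lambda-1}b^{-2t}\,\bar p\circ Z^t\Bigr|
\le\tfrac14Q^{-6a}.
\]
With $R=2Q^a$, the identity $z^2=R^2\bigl(1-4p(\frac12+\frac z{2R})\bigr)$
gives $z^2$ on $[-R,R]$ within $4Q^{-4a}$. The identity $4xy=(x+y)^2-(x-y)^2$
then gives $xy$ within $2Q^{-4a}\le Q^{-a}/4$. For integer inputs, add
$Q^{2a}+\frac12$, take the floor using (i) with $\eta=\frac14$ and a larger
exponent, and subtract $Q^{2a}$.

(iv) Shift the entries into $[0,2R]$. By (i), split the index into
$(t,i,j,l)$, with $0\le t<\lambda$, $0\le i,j<u$ and $0\le l<g$. Write
$M(t,i,j,l)$ for the entry. Compute and retain the $u$ values
\[
v_{i'}:=(l+1-g|i-i'|)_+,\qquad0\le i'<u.
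\]
Thus $v_i=l+1$, and the other values vanish. For each $t'=0,\dots,\lambda-1$,
form $u$ nodes $y_{j'}$ as follows. The edge from $v_{i'}$ to $y_{j'}$ has
breakpoints $0,\dots,g$, vanishes at $0$, and takes the value $M(t',i',j',l')$
at $l'+1$. Then $y_{j'}=M(t',i,j',l)$. Add
\[
\sum_{j'}\bigl(y_{j'}-2R|j-j'|-2R|t-t'|\bigr)_+
\]
to a running sum. Only the term with $(t',j')=(t,j)$ can be nonzero, and it
equals the desired entry. Each of the $\lambda$ rounds has depth $O(1)$ and
width $O(u)$.
\end{proof}

We now store a smooth sequence through its $n$-th differences. This is the
coding principle of \citet{nagler}. Our decoder reduces it to a fixed linear
combination of digits.

\begin{lemma}[Decoding a smooth sequence]\label{lem:decode}
Let $M,a=O_n(1)$, and let $\Phi\in C^n(\R)$ satisfy $|\Phi^{(n)}|\le M$ and
$|\Phi|\le Q^a$. Some module maps $j$ to $\lfloor\Phi(j)\rfloor$ for all
integers $0\le j<K$. Its shape and breakpoints do not depend on $\Phi$, and
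only finitely many modules occur.
\end{lemma}

\begin{proof}
Let $y_j:=\lfloor\Phi(j)\rfloor$, and let $\Delta$ denote the forward
difference. Then $|\Delta^ny_j|\le M+2^n$. Fix a power of two $D=O_n(1)$ with
$D/2>M+2^n$, so that $e_j:=\Delta^ny_j+D/2\in\{0,\dots,D-1\}$.

Use Lemma~\ref{lem:arith}(i) to write $j=pB+r$, with $0\le p<\lambda u^2g$ and
$0\le r<B$. The discrete Taylor formula and the identity
$\sum_{t<r}\binom t{n-1}=\binom rn$ give
\begin{equation}\label{eq:newton}
y_{pB+r}=\sum_{i=0}^{n-1}\binom ri\Delta^iy_{pB}-\frac D2\binom rn
+\sum_{t=0}^{r-1}\binom t{n-1}e_{pB+r-1-t}.
\end{equation}
In tables indexed by $p$, store $\Delta^iy_{pB}$ for $i<n$, and
\[
X_p:=\sum_{t=0}^{B-1}e_{pB+t}D^{B-1-t}.
\]
In tables indexed by $r$, store $D^r$ and $\binom ri$ for $i\le n$. All entries
are integers of size at most $Q^{O_n(1)}$. The first two terms
of~\eqref{eq:newton} are thus computed exactly by
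Lemma~\ref{lem:arith}(iii) and~(iv). One more multiplication and a division
give
\[
\bigl\lfloor X_pD^r/D^B\bigr\rfloor=\sum_{t=0}^{r-1}e_{pB+r-1-t}D^t.
\]
The last term of~\eqref{eq:newton} is the sum over $0\le t<B$ of
$\binom t{n-1}$ times the $t$-th base-$D$ digit of this number. This is a
linear combination of its binary digits with coefficients independent of $j$,
so Lemma~\ref{lem:arith}(i) computes it. The module depends on $\Phi$ only
through finitely many bounded integer table entries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
We use $m\le K\le Q^3$ throughout. Let $A$ be the constant of
Lemma~\ref{lem:sampling}, and put $A':=1+A$.

\emph{Step 1: grid values.}
Number the tuples $(j_2,\dots,j_d)\in\{0,\dots,m\}^{d-1}$ by
$\rho:=\sum_{i\ge2}j_i(m+1)^{i-2}$, and let $h_\rho(x):=f(x,j_2/m,\dots,j_d/m)$.
Continue $h_\rho$ beyond each endpoint of $[0,1]$ by its Taylor polynomial of
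degree $n$. Then multiply it by a fixed smooth cutoff that equals one on
$[0,1]$ and is supported in $(-1,2)$. The result $\tilde h_\rho$ has $C^n$ norm
$O_n(1)$. The summands of
\[
\Phi(y):=m^n\sum_\rho\tilde h_\rho(y/m-3\rho)
\]
have disjoint supports, so $\Phi$ satisfies the hypotheses of
Lemma~\ref{lem:decode}. For $\mathbf j\in\{0,\dots,m\}^d$ we have
$\Phi(j_1+3m\rho)=m^nf(\mathbf j/m)$. The index $j_1+3m\rho$ is linear in
$\mathbf j$ and smaller than $3(m+1)^d\le K$. Apply the decoder to this index,
divide by $m^n$, and clip to $[-1,1]$. This gives a net $V:\R^d\to[-1,1]$ with
\begin{equation}\label{eq:V}
|V(\mathbf j)-f(\mathbf j/m)|\le m^{-n}
\qquad\text{for all }\mathbf j\in\{0,\dots,m\}^d.
\end{equation}
No other part of the construction depends on $f$.

\emph{Step 2: weights and indices.}
A continuous net cannot round its input everywhere, so we blend two roundings.
Let $R:=m^{n+2}$. For $x\in[0,1]$, put $y:=(R-1)x$ and
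\[
z_0:=\lfloor y\rfloor,\quad z_1:=\lfloor y+\tfrac12\rfloor,\quad
\chi_0:=\min\bigl\{1,(4\dist(y,\Z)-\tfrac12)_+\bigr\},\quad\chi_1:=1-\chi_0.
\]
For $\theta\in\{0,1\}$ we have $z_\theta\in\{0,\dots,R-1\}$ and
$|z_\theta/R-x|\le2/R$. Lemma~\ref{lem:arith}(ii) computes $\chi_\theta$
exactly. If $\chi_\theta>0$, the fractional part of $y+\theta/2$ is at most
$7/8$, so Lemma~\ref{lem:arith}(i) computes $z_\theta$ exactly.

In that case, division with remainder by $m^{n+1}$ and then by $q$ gives the
quantities~\eqref{eq:local} at the point $z_\theta/R$. The index
$j_\nu(z_\theta/R)$ is an affine function of them. The weight
$\mu_\nu(z_\theta/R)$ is a polynomial in $(s,\xi)\in[0,1]^2$ with degree and
coefficients $O_n(1)$; see~\eqref{eq:weights}. It can therefore be computed
within $K^{-n}/2$ by $O_n(1)$ applications of Lemma~\ref{lem:arith}(iii). Clip
the computed weight to $[-A',A']$, multiply it by $\chi_\theta$ within
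$K^{-n}/2$, and clip again.

For each pair $\alpha=(\theta,\nu)$, write
$\omega_\alpha(x):=\chi_\theta\,\mu_\nu(z_\theta/R)$. We have built a module
with outputs $\tilde\omega_\alpha(x)\in[-A',A']$ and $\tilde\jmath_\alpha(x)$
such that
\begin{equation}\label{eq:omega}
|\tilde\omega_\alpha(x)-\omega_\alpha(x)|\le K^{-n},
\qquad
\tilde\jmath_\alpha(x)=j_\nu(z_\theta/R)\ \text{ whenever }\chi_\theta>0.
\end{equation}
The first estimate also holds when $\chi_\theta=0$, because the other factor
was clipped before the multiplication.

\emph{Step 3: the sum.}
Consider the following sum of $(2n+4)^d$ terms:
\[
\Sigma(\x):=\sum_{\alpha_1,\dots,\alpha_d}
V\bigl(\tilde\jmath_{\alpha_1}(x_1),\dots,\tilde\jmath_{\alpha_d}(x_d)\bigr)
\prod_{i=1}^d\omega_{\alpha_i}(x_i).
\]
By~\eqref{eq:omega}, every nonzero term has the correct indices. Hence
$\Sigma(\x)$ is a convex combination, with weights
$\prod_i\chi_{\theta_i}(x_i)$, of the sampling sums in~\eqref{eq:sampling} at
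the points $(z_{\theta_i}(x_i)/R)_{i\le d}$, with $V$ in place of the exact
grid values. At each of these points, $f$ differs from $f(\x)$ by at most
$2d/R\le2m^{-n}$, since $d\le m^2$. By~\eqref{eq:sampling} and~\eqref{eq:V},
\[
|\Sigma(\x)-f(\x)|\le e^AT^{-n}+e^Am^{-n}+2m^{-n}=O_n(T^{-n}).
\]
Replacing every $\omega$ by $\tilde\omega$ changes each term by at most
$d(A')^{d-1}K^{-n}$. It remains to compute, for each term, a product of
$p:=d+1$ numbers $v_1,\dots,v_p\in[-A',A']$. These numbers are the outputs of a
net of width $O_n(du)$ and depth $O_n(\lambda)$.

\emph{Step 4: the products.}
If $d=1$, Lemma~\ref{lem:arith}(iii) computes the product within $K^{-n}$. This
completes the proof in dimension one.

Now let $d\ge2$, and let $q_1:=\max\{1,n-1\}$ be the value of $q$ in dimension
one. Since $K\ge3(q_1+1)$, there is a largest integer $T_1\ge1$ with
$3(q_1T_1+1)\le K$, and it satisfies $K\le9q_1T_1$. By the one-dimensional
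case, every member of $F_{1,n}$ is within $O_n(K^{-n})$ of a module. Apply this
to $x\mapsto(2p)^{-n}(2x-1)^p$. After rescaling, we obtain a module that
computes $z^p$ on $[-1,1]$ within $O_n(p^nK^{-n})$. Insert it into the
polarization identity
\[
v_1\cdots v_p=\frac{(pA')^p}{2^p\,p!}\sum_{\varsigma\in\{\pm1\}^p}
\varsigma_1\cdots\varsigma_p
\Bigl(\frac{\varsigma_1v_1+\dots+\varsigma_pv_p}{pA'}\Bigr)^p.
\]
Since $p^p/p!\le e^p$, the error in the product is $O_n((eA')^pp^nK^{-n})$.

We have obtained a sum of $(2n+4)^d2^{d+1}$ nets. Each has width $O_n(du)$,
depth $O_n(\lambda)$ and $O_n(g)$ breakpoints per edge. The total error is at
most $C_1T^{-n}+C_1^dK^{-n}$ for a suitable $C_1(n)$. The assertions about
shapes, breakpoints and finiteness follow from Lemma~\ref{lem:decode}.
\end{proof}

\subsection{From nets to splines of any degree}

\begin{lemma}[Conversion]\label{lem:convert}
Consider finitely many scalar nets on $[0,1]^d$ with a common shape and common
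breakpoints. Suppose that they have width $w_0\ge d$, depth $L_0$, and at most
$g_0$ breakpoints per edge. Let $\delta>0$, $L\ge L_0+1$ and
$w\ge w_0\lceil k(g_0+2)/H\rceil$. There is a choice of knots for the depth-$L$
architecture $[d,w,\dots,w,1]$ with which it approximates each of these nets
within $\delta$.
\end{lemma}

\begin{proof}
Add identity layers so that the depth is $L$ and the first layer is the
identity. Choose $R$ such that all node values of all the nets lie in
$[-R+1,R-1]$ for inputs in the cube. On $[-R,R]$, each edge is a combination of
at most $g_0+2$ functions $(x-\tau)_+$. The shifts are its breakpoints and two
fixed points to the left of $-R$.

Let $\Delta_\eta$ be the forward difference with step $\eta>0$. Since
$\sigma_k^{(k-1)}(x)=k!\,x_+$, the function
$\Delta_\eta^{k-1}\sigma_k(x)/(k!\,\eta^{k-1})$ is an average of $(x+t)_+$ over
$0\le t\le(k-1)\eta$. It is thus within $k\eta$ of $x_+$, and it is a
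combination of $k$ shifts of $\sigma_k$. Substitute it for $x_+$ in every layer
after the first. The original edges are Lipschitz and finite in number. By
induction over the layers, one sufficiently small $\eta$ changes every node
value of every net by at most $\min\{\delta,1\}$.

Each of these edges is now a combination of at most $k(g_0+2)$ shifts of
$\sigma_k$. Split them into $r:=\lceil k(g_0+2)/H\rceil$ groups of size at most
$H$. Replace each hidden node by $r$ copies with identical incoming edges, and
let the $i$-th copy send the $i$-th group along each outgoing edge. The
first-layer edges are affine, so on $[-R,R]$ they are combinations of
$k+1\le H$ shifts of $\sigma_k$. By Lemma~\ref{lem:edge}, every edge now agrees
on $[-R,R]$ with a $(k,G)$-spline edge, on knots common to all the nets. Set
the unused edges to zero.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of the sharp CoD theorem}\label{app:main}

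\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each statement remains true when $c$ decreases and $C$ increases, so the
constants may be chosen separately in each part.

(a) Apply Lemma~\ref{lem:vc} with $\psi=0$, $J=2H$ and $\kappa=k$, and compare
with Lemma~\ref{lem:shatter}. Use $E=P/H$ and $2\le H\le P$, and absorb
constant factors into $c^d$.

(b) Let $C_1$ be as in Lemma~\ref{lem:net}, and put $S:=C_1^d$ and
$C_2:=3kC_1(C_1+1)$. Define
\[
s_1:=\min\{S,\lfloor w/(C_2d)\rfloor\},\qquad s_2:=\lceil S/s_1\rceil.
\]
For large $C$ we have $s_1\ge1$. We also have $L\ge C_2s_2$. This is clear if
$s_1=S$. Otherwise $s_1\ge w/(2C_2d)$, so $s_2\le4C_2dS/w$, and the claim
follows from $Lw\ge C^d$.

Let $u$ and $g$ be the largest powers of two not exceeding $w/(C_2ds_1)$ and
$H$, respectively, and let $\lambda:=\lfloor L/(C_2s_2)\rfloor$. With
$X:=4C_2dS$, we have $L\le X\lambda$, $w\le Xu/2$, $H\le2g$ and
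$\ln(wH)\le X\log_2(ug)$. Hence, for some $C_3=C_3(n,k)$,
\[
K=\lambda^2u^2g\log_2(ug)\ge X^{-5}L^2w^2H\ln(wH)\ge(C/C_3)^dN.
\]
Take $T:=\lceil(3C_1/\epsilon)^{1/n}\rceil$. Since $q\le2nd^\gamma$, we have
$3(m+1)^d\le C_4^dN$ for some $C_4=C_4(n)$. Also $N^{-n}\le\epsilon$. For large
$C$, it follows that $K\ge3(m+1)^d$ and $C_1^dK^{-n}\le\epsilon/3$. By
Lemma~\ref{lem:net}, each $f\in F_{d,n}$ is within $2\epsilon/3$ of a sum of at
most $S\le s_1s_2$ nets.

Evaluate these nets in $s_2$ consecutive batches of at most $s_1$, carrying the
input and a running sum forward. The result is a single net with
\[
w_0\le C_1ds_1u+d+1\le3C_1ds_1u,\qquad
L_0+1\le s_2(C_1\lambda+1)+1\le L.
\]
Moreover $\lceil k(C_1g+2)/H\rceil\le k(C_1+1)$, and
$k(C_1+1)w_0\le C_2ds_1u\le w$. Lemma~\ref{lem:convert} with
$\delta=\epsilon/3$ completes the proof of~(b).

For the remaining parts, let $C_0\ge2$ be a constant valid in~(b), and put
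$w:=\lceil C_0^d\rceil\ge C_0d$. The shape $[d,w,\dots,w,1]$ has $P\le Lw^2H$.

(c) The lower bound for a given $G$ follows from $P\ge H$ and the first
inequality in~(a). For the upper bound, take
$L:=\bigl\lceil\max\{C_0,\sqrt{N/(H\ln H)}\}\bigr\rceil$. Then
$L^2w^2H\ln(wH)\ge w^2N$, so (b) applies, and
\[
P\le(C_0+1)\,w^2\bigl(H+\sqrt{NH/\ln H}\bigr).
\]
The bounds on $P^*$ follow from $H/\ln H\ge1$ and from the choice $G=1$.

(d) The lower bound is immediate for an architecture with $P>N$. If $P\le N$,
it follows from the second inequality in~(a). For the upper bound, take
$G:=\lceil6N/(L^2\ln N)\rceil$. Since $L\le N^{1/3}$ and $\ln N\le6N^{1/6}$, we
have $6N/(L^2\ln N)\ge N^{1/6}\ge1$. Thus $\ln(wH)\ge\frac16\ln N$ and
$L^2w^2H\ln(wH)\ge w^2N$, so (b) applies. Finally,
\[
P\le Lw^2H\le6(k+2)\,w^2\,\frac N{L\ln N}.\qedhere
\]
\end{proof}

\subsection{Proof of the theorem on base branches}\label{app:silu}

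\begin{proof}[Proof of Theorem~\ref{thm:silu}]
(a) We use the bound of \citet{km} in the form of \citet[Theorem~8.14]{ab}.
Suppose that a binary classifier with $W$ real parameters can be evaluated by
$t$ arithmetic operations, exponentials and branches on comparisons. Then its
VC dimension is $O(W^2t^2)$. By Lemma~\ref{lem:edge}, our networks have
$W\le5P$ and $t=O_k(P)$. Comparison with Lemma~\ref{lem:shatter} proves~(a).

(b) We may assume $P\le N$. We first approximate $\SiLU$ on all of $\R$ by a
piecewise polynomial $\psi$. Let $D\ge1$ be an integer. Outside $[-D,D)$, put
$\psi(x):=x_+$. The error there is at most $|x|e^{-|x|}\le De^{-D}$. On each
interval $[j,j+1)\subset[-D,D)$ with $j\in\Z$, let $\psi$ be the Taylor
polynomial of $\SiLU$ of degree $D$ at the midpoint. If
$|\operatorname{Im}z|\le1$, then $\operatorname{Re}e^{-z}>0$, so $\SiLU$ is
holomorphic near this strip and $|\SiLU(z)|\le|z|$ on it. Cauchy's estimate on
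discs of radius one bounds the Taylor coefficients by $D+1$. Consequently
\[
\sup_{x\in\R}|\SiLU(x)-\psi(x)|\le\delta:=(D+1)2^{-D}.
\]

Put $\Lambda:=\exp(N^a)$. Take a network obeying the bounds in~(b), and replace
$\SiLU$ by $\psi$ on every edge. Let $e_\ell$ be the largest resulting change
of a node value in layer $\ell$. Since $\SiLU$ is $2$-Lipschitz, each original
edge is $3\Lambda$-Lipschitz. Hence $e_0=0$ and
$e_{\ell+1}\le w(3\Lambda e_\ell+\Lambda\delta)$, which gives
$e_L\le(4w\Lambda)^L\delta$. We have $w,L\le P\le N$ and
$\ln(1/\epsilon)\le n\ln N$. We can therefore ensure $e_L<\epsilon/2$ with a
choice of $D$ satisfying $\ln D=O_{n,a}(\ln(2N))$.

For $\epsilon\le1/2$, the functions in Lemma~\ref{lem:shatter} satisfy
$\varsigma_if(\x_i)\ge3\epsilon/2$. The modified networks thus still shatter
the points $\x_i$. Lemma~\ref{lem:vc}, with $J=2H+2D+1$ and
$\kappa=\max\{k,D\}$, bounds their VC dimension by
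\[
O_{n,k,a}\bigl(\min\{P^2,PL^2\}\ln(2N)\bigr).
\]
Comparing this with the number of points proves~(b).
\end{proof}

\end{document}
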